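# Off-policy Bellman Residual Minimization with Eligibility Traces: Exact Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy BRM($\lambda$), the least-squares algorithm that fits a linear value function by minimizing importance-weighted multi-step Bellman residuals along one trajectory. Geist and Scherrer (2013) proved that it converges when $\lambda\gamma\rho<1$ for every importance weight $\rho$, and left the other cases open. We show that its behavior is governed by the spectral radius $\kappa$ of a second-moment matrix of the weights. If $\kappa<1$, the algorithm converges almost surely. For an irreducible target chain, we then settle all the remaining cases. If $\kappa=1$, it converges in probability to an explicit limit. If $\kappa>1$, it converges in distribution to a function of a stable random matrix, with periodically varying limit laws when the weights are arithmetic. For arbitrary features and rewards, we give necessary and sufficient conditions for almost sure convergence and for convergence in probability. With a constant feature and $\lambda<1$, almost sure convergence fails for every $\kappa\ge1$, unless some parameter cancels every sampled temporal difference.

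## 1. Introduction

We consider the estimation of the value function of a target policy, with a linear architecture, from a single trajectory of a behavior policy. Eligibility traces bring in products of importance weights, and these products are usually unbounded.

Much progress has been made on this difficulty for projected fixed-point methods. Bertsekas and Yu (2009) analyzed LSTD($\lambda$) with bounded traces, and Yu (2012) removed that restriction. Liu et al. (2025) and Mahadevan et al. (2026) have since treated gradient methods with unbounded traces and no projection step. All these algorithms are linear in the trace, whose first moment is always finite.

The Bellman residual algorithm BRM($\lambda$) of Geist and Scherrer (2013) is quadratic in the products of weights, so these analyses do not cover it. To our knowledge, its only guarantee is the theorem in Section 3.4 of that article, which assumes
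$$\lambda\gamma\max_{s,a}\rho(s,a)<1. \tag{1}$$
Its authors observe that the linear system built by the algorithm may blow up without this assumption. They leave open whether the *solution* of the system still converges.

The first purpose of this article is to replace (1) by the exact threshold. The second is to determine what the solution does once the system blows up. Table 1 summarizes the answers.

| Regime | Scale of the system | Behavior of the parameter | Reference |
|---|---|---|---|
| Condition (1) | $n$ | converges almost surely | Geist and Scherrer (2013) |
| $\kappa<1$ | $n$ | converges almost surely | Theorem 1 |
| $\kappa=1$ | $n\log n$ | converges in probability, not almost surely | Theorems 2 and 3 |
| $\kappa>1$ | $n^{2/\alpha}$, $1<\alpha<2$ | has limit laws, does not converge in probability | Theorems 2 and 3 |

*Table 1: Regimes of BRM($\lambda$). The last two rows assume an irreducible target chain. Theorem 3 characterizes the exceptions to their negative statements.*

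Our tools come from the theory of random affine recursions. Their power tails were found by Kesten (1973) and Goldie (1991), and by Grincevičius (1975) in the arithmetic case. De Saporta (2005) and Roitershtein (2007) treated Markov coefficients. We borrow Goldie's implicit renewal argument and the change of measure used in these works. Roitershtein's theorems exclude zero and arithmetic multipliers, which arise with deterministic target policies, so we prove the estimates we need. Our block argument follows the approach of Bartkiewicz et al. (2011). Random limits for ratios of heavy-tailed quadratic sums appear in Davis and Mikosch (1998). The gap between weak and strong laws for independent variables with infinite mean is classical (Chow and Robbins, 1961).

Section 2 introduces the notation. Section 3 treats the case $\kappa<1$ and Section 4 the case $\kappa\ge1$. Section 5 gives two examples and Section 6 concludes. Proofs are in the appendices.

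## 2. Background

We consider a finite Markov Decision Process with transition probabilities $P(s'|s,a)$, rewards $R(s,a)$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P$, mean reward $R^\pi$ and value $V^\pi$. We approximate $V^\pi$ by $\Phi\theta$, where $\Phi$ has rows $\phi(s)^T$ and $\theta\in\mathbb R^p$. Throughout, we assume that:

- the behavior policy $\pi_0$ induces an irreducible, possibly periodic, chain with stationary distribution $\mu_0$;
- $\pi_0(a|s)>0$ whenever $\pi(a|s)>0$;
- $\Phi$ has rank $p$.

**The algorithm.** Let $\Xi$ be the set of transitions $\xi=(s,a,s')$ such that $p_0(\xi)=\pi_0(a|s)P(s'|s,a)>0$. For $\lambda\in[0,1]$ and $\rho=\pi(a|s)/\pi_0(a|s)$, write
$$\eta(\xi)=\lambda\gamma\rho,\qquad w(\xi)=\begin{pmatrix}\phi(s)-\gamma\rho\,\phi(s')\\ \rho R(s,a)\end{pmatrix},\qquad v_\theta=\begin{pmatrix}-\theta\\1\end{pmatrix}.$$
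Then $\delta_\theta(\xi)=v_\theta^Tw(\xi)$ is the off-policy temporal difference. Along a trajectory $\xi_k=(s_k,a_k,s_{k+1})$, put $\eta_k=\eta(\xi_k)$, $w_k=w(\xi_k)$ and $\eta_{j,k}=\eta_j\cdots\eta_{k-1}$, with $\eta_{j,j}=1$. Define
$$\Psi_{j\to n}=\begin{pmatrix}\psi_{j\to n}\\ z_{j\to n}\end{pmatrix}=\sum_{k=j}^n\eta_{j,k}w_k,\qquad G_n=\sum_{j=1}^n\Psi_{j\to n}\Psi_{j\to n}^T=\begin{pmatrix}\tilde A_n&\tilde b_n\\ \tilde b_n^T&*\end{pmatrix}.$$
The cost function of BRM($\lambda$) is $v_\theta^TG_nv_\theta$. Started from a vector $\theta_0$ and a positive definite matrix $C_0$, its recursive implementation computes
$$\theta_n=(C_0^{-1}+\tilde A_n)^{-1}(C_0^{-1}\theta_0+\tilde b_n). \tag{2}$$

**Moments of the weights.** Let $\mathbb P$ be the law of the stationary behavior trajectory $(\xi_k)_{k\in\mathbb Z}$, which is ergodic. Let $\mathbb P_s=\mathbb P(\cdot\,|s_1=s)$ and $\mathcal F_k=\sigma(\xi_j:j<k)$. Since $\mu_0>0$, almost sure statements and convergence in probability pass from $\mathbb P$ to every $\mathbb P_s$. Our other conclusions are proved under every $\mathbb P_s$.

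For $t>0$, define the matrix $K_t(s,s')=\sum_ap_0(s,a,s')\eta(s,a,s')^t$. The Markov property gives
$$\mathbb E_s[\eta_{1,k+1}^t\mathbf 1\{s_{k+1}=s'\}]=(K_t)^k(s,s').$$
We have $K_1=\lambda\gamma P$, and $K_2$ is the matrix $(\lambda\gamma)^2\tilde P$ of Geist and Scherrer. We denote by $\kappa$ **the spectral radius of $K_2$**.

**Mean and variance of the residual.** Let $m_{j\to n}=\sum_{k=j}^n\eta_{j,k}$ and $W=\max_\xi|w(\xi)|$. Then $|\Psi_{j\to n}|\le Wm_{j\to n}$ and $\mathbb E_sm_{1\to\infty}=(1-\lambda\gamma)^{-1}$. The series $\Psi_j=\Psi_{j\to\infty}$ therefore converges almost surely and in $L^1$.

Its conditional mean $\bar\Psi(s)=\mathbb E_s\Psi_1$ is given by row $s$ of $(I-\lambda\gamma P)^{-1}[(I-\gamma P)\Phi,\ R^\pi]$. Define
$$\bar G=\sum_s\mu_0(s)\bar\Psi(s)\bar\Psi(s)^T,\qquad \varepsilon(\xi)=w(\xi)+\eta(\xi)\bar\Psi(s')-\bar\Psi(s),\qquad \Sigma_s=\mathbb E_s[\varepsilon(\xi_1)\varepsilon(\xi_1)^T].$$
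The quantity $v_\theta^T\bar Gv_\theta$ is the true squared residual $\|T^\lambda\Phi\theta-\Phi\theta\|_{\mu_0}^2$, where $T^\lambda V=V+(I-\lambda\gamma P)^{-1}(R^\pi+\gamma PV-V)$. The matrix $\bar G$ is positive definite on $\mathcal U=\mathbb R^p\times\{0\}$.

The martingale $\mathbb E[\Psi_1|\mathcal F_k]=\Psi_{1\to k-1}+\eta_{1,k}\bar\Psi(s_k)$ has increments $\eta_{1,k}\varepsilon(\xi_k)$, so
$$\Psi_1=\bar\Psi(s_1)+\sum_{k\ge1}\eta_{1,k}\varepsilon(\xi_k). \tag{3}$$
The noise-free directions form the subspace $\mathcal L=\bigcap_s\ker\Sigma_s$. Equivalently, $v\in\mathcal L$ if and only if there is a function $c$ such that
$$v^Tw(\xi)=c(s)-\eta(\xi)c(s')\quad\text{for all }\xi=(s,a,s')\in\Xi. \tag{4}$$
Indeed, averaging (4) forces $c=v^T\bar\Psi$. This is the degeneracy condition of Roitershtein (2007, Theorem 1.8).

## 3. Convergence below the threshold

The following theorem, proved in Appendix A, needs no assumption on the target chain.

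**Theorem 1.** *Assume that $\kappa<1$ and let $\nu=(I-K_2^T)^{-1}\mu_0$. Almost surely,*
$$\frac1nG_n\to\tilde G=\bar G+\sum_s\nu(s)\Sigma_s,$$
*and $\theta_n$ converges to the unique minimizer of $v_\theta^T\tilde Gv_\theta$.*

The row sums of $K_2$ are at most $(\lambda\gamma)^2\max\rho$, so (1) implies $\kappa<1$. For a deterministic target policy and uniform exploration of $n_A$ actions, (1) requires $\lambda\gamma<1/n_A$, whereas Theorem 1 requires $\lambda\gamma<1/\sqrt{n_A}$.

The limit is the true residual plus the variance term familiar from Baird (1995) and Antos et al. (2006). Our formula also corrects the limit of $\tilde b_n/n$ printed in the arXiv version of Geist and Scherrer (2013). With one state, $\phi=R=1$ and $\lambda=0$, the printed expression equals $1-\gamma$, while the law of large numbers gives $1-\gamma\mathbb E\rho^2$.

## 4. Behavior at and above the threshold

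We now assume that $P$ is irreducible and $\kappa\ge1$. The spectral radius of $K_t$ is continuous and log-convex in $t$ (Kingman, 1961), and equals $\lambda\gamma<1$ at $t=1$. It therefore equals $1$ at a unique $\alpha\in(1,2]$, and $\alpha=2$ exactly when $\kappa=1$.

Let $\ell$ and $h$ be positive left and right eigenvectors of $K_\alpha$ for the eigenvalue $1$, with $\ell^Th=1$. Set $a_n=n\log n$ if $\kappa=1$, and $a_n=n^{2/\alpha}$ if $\kappa>1$.

### 4.1 Limit laws

For a finite path $\omega$ of consecutive transitions, let $\eta_\omega$ be the product of its weights $\eta$, and $\Psi_\omega$ the corresponding value of $\Psi_{1\to n}$. The path is *positive* if $\eta_\omega>0$. The problem is *arithmetic with span $d>0$* if the numbers $\log\eta_\omega$, over all positive cycles, generate the group $d\mathbb Z$.

Let $M$ be a positive semidefinite matrix with kernel $\mathcal L$. Among the minimizers of $v_\theta^TMv_\theta$, let $\theta[M]$ be the one with the smallest true residual. It is the unique solution of
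$$u^TMv_\theta=0\quad(u\in\mathcal U),\qquad u^T\bar Gv_\theta=0\quad(u\in\mathcal U\cap\mathcal L). \tag{5}$$
Finally, for a matrix $\Theta\succeq0$ and $q(z)=z^T\Theta z$, let
$$\Lambda_0(\Theta)=\sum_s\ell(s)\,\mathbb E_s\big[q(\Psi_1)^{\alpha/2}-q(\eta_1\Psi_2)^{\alpha/2}\big].$$
This is well defined because $q(\Psi_1)-q(\eta_1\Psi_2)=q(w_1)+2\eta_1w_1^T\Theta\Psi_2$ is integrable.

**Theorem 2.** *Assume that $P$ is irreducible and $\kappa\ge1$. In each of the following cases, $G_n/a_n$ converges in distribution to a matrix $M$ whose kernel is almost surely $\mathcal L$, and $\theta_n$ converges in distribution to $\theta[M]$.*

*(a) If $\kappa=1$, then $M$ is a deterministic positive multiple of $\Sigma_*=\sum_s\ell(s)\Sigma_s$. Hence $\theta_n\to\theta[\Sigma_*]$ in probability.*

*(b) If $\kappa>1$ and the problem is not arithmetic, then $M$ is $\alpha/2$-stable: for some constant $c>0$ and all $\Theta\succeq0$,*
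$$\mathbb E\,e^{-\operatorname{tr}(\Theta M)}=e^{-c\Lambda_0(\Theta)}.$$

*(c) If $\kappa>1$ and the problem is arithmetic, the convergence holds along any subsequence on which $\alpha^{-1}\log n$ converges modulo $d$. The law of $M$ depends on the subsequence only through this limit.*

*In particular, $(\theta_n)$ is always tight.*

The proof is in Appendix C. The divergences of $\tilde A_n/n$ and $\tilde b_n/n$ thus do compensate each other, in that the parameter stays bounded in probability. However, the true residual only serves to break ties in the limit. At the threshold, the algorithm minimizes the variance term $v_\theta^T\Sigma_*v_\theta$.

### 4.2 Necessary and sufficient conditions

Let $g_{j\to n}(\theta)=\psi_{j\to n}\,(v_\theta^T\Psi_{j\to n})$. Up to a factor $-2$, this is the gradient of the $j$-th term of the cost function. Its integrability determines the mode of convergence.

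**Theorem 3.** *Assume that $P$ is irreducible and $\kappa\ge1$.*

*(a) Suppose that $\kappa>1$. If $\mathbb E|g_{1\to\infty}(\theta)|<\infty$ for some $\theta$, then $\theta_n$ converges in probability to a constant. Otherwise, none of the limit laws of $\theta_n$ is a point mass, and no subsequence of $(\theta_n)$ converges in probability.*

*(b) If $\theta_n$ converges in probability to a constant $\theta^*$ such that $\mathbb E\sup_n|g_{1\to n}(\theta^*)|<\infty$, then it converges almost surely. In every other case, the probability that $(\theta_n)$ converges is zero.*

The proof is in Appendix D. The idea behind (b) is that, infinitely often, the current trace is comparable to the whole matrix accumulated so far. The next few transitions then dominate the system, so a limit would have to fit every possible continuation of the trajectory.

For most usual features, these conditions reduce to finite linear systems.

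**Corollary 4.** *Assume that $P$ is irreducible and that the span of the features contains a positive vector, for instance a constant feature.*

*(a) If $\lambda<1$, then $\theta_n$ converges almost surely if and only if $\kappa<1$ or there is a $\theta$ with $\delta_\theta=0$ on $\Xi$.*

*(b) If $\lambda<1$, then $\theta_n$ converges in probability if and only if $\kappa\le1$ or there are $\theta$ and $c$ with $\delta_\theta(\xi)=c(s)-\eta(\xi)c(s')$ on $\Xi$.*

*(c) If $\lambda=1$, then for every $\kappa$, $\theta_n$ converges in probability to the minimizer $\theta^*$ of $\|V^\pi-\Phi\theta\|_{\mu_0}$. It converges almost surely if and only if $\kappa<1$ or $\delta_{\theta^*}$ vanishes on all transitions with $\rho>0$.*

The proof is in Appendix E. Geist and Scherrer (2013) expected an off-policy bias to persist at $\lambda=1$. Part (c) shows that it disappears.

## 5. Illustration

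**The three regimes.** Take one state, $\phi=1$, and three actions with rewards $0,1,0$. Let $\pi_0$ be uniform, $\pi=(\frac12,\frac12,0)$ and $\lambda<1$. Then $\kappa=\frac32(\lambda\gamma)^2$. The first two actions have equal weights and different rewards, so the linear systems of Corollary 4 have no solution.

Condition (1) covers $\lambda\gamma<2/3$. In fact, BRM($\lambda$) converges almost surely exactly when $\lambda\gamma<\sqrt{2/3}$, and in probability exactly when $\lambda\gamma\le\sqrt{2/3}$.

**A limit with the wrong sign.** Take any problem with $P$ irreducible, $\kappa\ge1$, $\lambda<1$, $R\equiv1$ and the single feature $\phi\equiv1$. The true value $1/(1-\gamma)$ is representable. For
$$\theta^\dagger=-\frac1{\gamma(1-\lambda)}$$
one has $\delta_{\theta^\dagger}=-\theta^\dagger(1-\eta)$, so $v_{\theta^\dagger}\in\mathcal L$. Equation (11) below shows that $\psi_{1\to\infty}$ is unbounded, so $\mathcal U\cap\mathcal L=\{0\}$. By Theorem 2, the estimate converges in probability to the negative number $\theta^\dagger$. Since $\rho$ is not constant, no $\delta_\theta$ vanishes identically, and almost every run fails to converge.

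## 6. Conclusion and Future Work

We have shown that off-policy BRM($\lambda$) converges almost surely whenever $\kappa<1$. For irreducible target chains, we have found its limit laws for all $\kappa\ge1$ and characterized both almost sure convergence and convergence in probability.

Our results for $\kappa\ge1$ do not cover reducible target chains, where different communicating classes may contribute at different scales. The gradient counterpart gBRM($\lambda$) is also outside the scope of this analysis.

## Appendix A. Proof of Theorem 1 (Convergence below the threshold)

We will use the following known extension of Birkhoff's theorem several times.

**Lemma 5 (Maker, 1940).** *Let $f$ be a function of finite paths, and write $f_{j\to n}=f(\xi_j,\dots,\xi_n)$. If $f_{1\to n}\to f_{1\to\infty}$ almost surely and $\mathbb E\sup_n|f_{1\to n}|<\infty$, then $\frac1n\sum_{j=1}^nf_{j\to n}\to\mathbb Ef_{1\to\infty}$ almost surely.*

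If $\kappa<1$, then $\mathbb E\eta_{1,k+1}^2=\mu_0^TK_2^k\mathbf 1$ decays geometrically. By Minkowski's inequality, $m_{1\to\infty}\in L^2$. Lemma 5 then gives $G_n/n\to\mathbb E\Psi_1\Psi_1^T$. The terms of (3) are orthogonal, so
$$\mathbb E\Psi_1\Psi_1^T=\bar G+\sum_{k\ge0}\sum_s(\mu_0^TK_2^k)(s)\,\Sigma_s=\tilde G.$$
This matrix is positive definite on $\mathcal U$, and we may pass to the limit in (2). ∎

## Appendix B. Technical lemmata

From now on, $P$ is irreducible and $\kappa\ge1$. In particular, $\lambda>0$, $\eta_{\max}=\max_\xi\eta(\xi)>1$, and any two states are joined by a positive path. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\hat{\mathbb P}_s$ be the law of the chain started at $s$ with transition probabilities $p_0(\xi)\eta(\xi)^\alpha h(s')/h(s)$. This chain is irreducible, with stationary distribution $\hat\mu(s)=\ell(s)h(s)$. For a positive path $\omega$ from $s$ to $s'$,
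$$\mathbb P_s(\omega)=\hat{\mathbb P}_s(\omega)\,\eta_\omega^{-\alpha}\,\frac{h(s)}{h(s')},\qquad\text{and therefore}\qquad \hat{\mathbb E}_s\,\eta_{1,k+1}^{1-\alpha}\le C(\lambda\gamma)^k. \tag{6}$$
The inequality has three consequences. First, by Jensen's inequality, the drift $\chi=\sum_s\hat\mu(s)\hat{\mathbb E}_s\log\eta_1$ is positive. Second, $\sum_k\eta_{1,k}^{1-\alpha}$ is $\hat{\mathbb P}_s$-almost surely finite, and hence so is $\sum_k\eta_{1,k}^{-2}$. Third, the expected number of $k$ with $\log\eta_{1,k}\le1$ is finite. The strong Markov property at the first entrance into $[t,t+1]$ then gives
$$\sup_{s,t}\hat{\mathbb E}_s\#\{k:\log\eta_{1,k}\in[t,t+1]\}<\infty. \tag{7}$$

The first lemma bounds from below the probability that the product of weights climbs to a high level without lingering.

**Lemma 6.** *Let $\tau_x=\inf\{k\ge1:\eta_{1,k}\ge x\}$. There are $L\ge2$ and $c>0$ such that, for all $s$ and $x\ge1$, the event*
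$$\mathcal C_x=\Big\{\tau_x<\infty,\quad\sum_{k=1}^{\tau_x}\eta_{1,k}^{-2}\le L^2,\quad\sum_{k=1}^{\tau_x-1}\eta_{1,k}\le Lx\Big\}$$
*satisfies $\mathbb P_s(\mathcal C_x)\ge cx^{-\alpha}$.*

*Proof.* Under $\hat{\mathbb P}_s$, the series $\sum_k\eta_{1,k}^{-2}$ converges, so $\tau_x<\infty$. By (7),
$$\hat{\mathbb E}_s\sum_k\eta_{1,k}\mathbf 1\{\eta_{1,k}<x\}\le C\sum_{i\ge0}xe^{-i}.$$
For $L$ large, we thus have $\hat{\mathbb P}_s(\mathcal C_x)\ge1/2$ for all $s$ and $x$. Since $\eta_{1,\tau_x}\le\eta_{\max}x$, the result follows from (6). ∎

The second lemma turns these climbs into lower bounds on tails.

**Lemma 7.** *(a) If $\min(|u^T\Psi_1|,|v^T\Psi_1|)$ is not essentially bounded, then there are $c,C>0$ such that, for all $s$ and $x\ge1$,*
$$\mathbb P_s\big(|u^T\Psi_1|\ge x,\ |v^T\Psi_1|\ge x,\ |\Psi_1|\le Cx\big)\ge cx^{-\alpha}.$$
*(b) For every $\xi\in\Xi$, $\mathbb E\sup_k\eta_{1,k}^2\mathbf 1\{\xi_k=\xi\}=\infty$.*

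*(c) If $v\notin\mathcal L$, then (a) applies with $u=v$. In particular, $\mathbb E(v^T\Psi_1)^2=\infty$.*

*Proof.* (a) The minimum is unbounded under some $\mathbb P_s$. It is then unbounded under all of them, because prefixing a positive path $\omega$ changes $\Psi$ into $\Psi_\omega+\eta_\omega\Psi$. On $\mathcal C_x$, with $\tau=\tau_x$,
$$\Psi_1=\Psi_{1\to\tau-1}+\eta_{1,\tau}\Psi_\tau,\qquad|\Psi_{1\to\tau-1}|\le WLx,\qquad x\le\eta_{1,\tau}\le\eta_{\max}x.$$
For $C$ large, the following holds given $\mathcal F_\tau$ with probability bounded away from zero: $|\Psi_\tau|\le C$, and both $|u^T\Psi_\tau|$ and $|v^T\Psi_\tau|$ exceed $1+WL(|u|+|v|)$. Lemma 6 concludes.

(b) After $\tau_x$, follow a fixed positive path to the origin of $\xi$, and then $\xi$. This shows that $\sup_k\eta_{1,k}\mathbf 1\{\xi_k=\xi\}$ exceeds $cx$ with probability at least $cx^{-\alpha}$. As $\alpha\le2$, its second moment is infinite.

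(c) If $v^T\Psi_1$ is bounded, so are its martingale increments $\eta_{1,k}v^T\varepsilon(\xi_k)$, uniformly in $k$. By (b), $v^T\varepsilon=0$ on $\Xi$, that is, $v\in\mathcal L$. ∎

The last lemma gives the asymptotics of the Laplace transform of $q(\Psi_1)$.

**Lemma 8.** *Let $\Theta\succeq0$, $q(z)=z^T\Theta z$ and $U_s(t)=e^{\alpha t}\,\mathbb E_s[1-\exp(-e^{-2t}q(\Psi_1))]/h(s)$. As $t\to\infty$:*

*(a) if $\alpha=2$, then $U_s(t)/t\to\Lambda_0(\Theta)/\chi$, and $\Lambda_0(\Theta)=\operatorname{tr}(\Theta\Sigma_*)$;*

*(b) if $\alpha<2$ and the problem is not arithmetic, then $U_s(t)\to c_\alpha\Lambda_0(\Theta)/\chi$, where $c_\alpha=\int_{\mathbb R}e^{\alpha t}(1-\exp(-e^{-2t}))\,dt$;*

*(c) if $\alpha<2$ and the problem is arithmetic, then $U_s$ differs by $o(1)$ from a continuous $d$-periodic function.*

*Proof.* Define the continuous functions
$$\zeta_s(t)=\frac{e^{\alpha t}}{h(s)}\mathbb E_s\big[\exp(-e^{-2t}q(\eta_1\Psi_2))-\exp(-e^{-2t}q(\Psi_1))\big].$$
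As $D=q(\Psi_1)-q(\eta_1\Psi_2)$ is integrable,
$$|\zeta_s(t)|\le C\min(e^{\alpha t},e^{(\alpha-2)t})\le Ce^{(\alpha-1)t}.$$
Conditioning on the first transition gives $U_s(t)=\zeta_s(t)+\hat{\mathbb E}_sU_{s_2}(t-\log\eta_1)$. After $k-1$ iterations, the remainder is $e^{\alpha t}\mathbb E_s[1-\exp(-e^{-2t}q(\eta_{1,k}\Psi_k))]/h(s)$. It tends to zero because $\mathbb E_s|\eta_{1,k}\Psi_k|\to0$. Hence
$$U_s(t)=\sum_{s'}\hat{\mathbb E}_s\sum_{k\ge1:\,s_k=s'}\zeta_{s'}(t-\log\eta_{1,k}), \tag{8}$$
and the series converges absolutely by (6).

At successive visits to $s'$, the values of $\log\eta_{1,k}$ form a random walk. Its starting point is integrable, and its increments are i.i.d. with mean $\bar z=\chi/\hat\mu(s')$. The increments generate the same group as all positive cycles, since any such cycle can be inserted into a positive cycle through $s'$.

Let $H$ be the expected occupation measure of this walk started from $0$. The renewal theorem on the line (Feller, 1971, Section XI.9) states that $H((t,t+l])\to l/\bar z$ as $t\to\infty$. This holds for every $l>0$ in the non-arithmetic case, and for $l=d$ in the arithmetic case. By (6) and (7), $H$ is finite on $(-\infty,0]$ and uniformly bounded on unit intervals.

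Suppose that $\alpha<2$. Then $\zeta_{s'}$ decays exponentially at both ends. The function $\int\zeta_{s'}(t-z)H(dz)$ is thus bounded, and according to the case it equals
$$\frac1{\bar z}\int\zeta_{s'}+o(1)\qquad\text{or}\qquad\frac d{\bar z}\sum_{i\in\mathbb Z}\zeta_{s'}(t+id)+o(1).$$
Averaging over the starting point in (8) proves (c). It also proves (b), because Fubini's theorem gives $\sum_{s'}\hat\mu(s')\int\zeta_{s'}=c_\alpha\Lambda_0(\Theta)$.

Suppose that $\alpha=2$. By dominated convergence, $\zeta_{s'}(t)\to\mathbb E_{s'}D/h(s')$ as $t\to\infty$. Moreover, $|\zeta_{s'}(t)|\le C\min(1,e^{2t})$ and $H((-\infty,t])\sim t/\bar z$. Equation (8) therefore gives $U_s(t)/t\to\chi^{-1}\sum_{s'}\ell(s')\mathbb E_{s'}D=\Lambda_0(\Theta)/\chi$. Finally, $D$ is affine in $\Psi_2$, which can be replaced by $\bar\Psi(s_2)$ inside the expectation:
$$\mathbb E_sD=\operatorname{tr}(\Theta\Sigma_s)+q(\bar\Psi(s))-\sum_{s'}K_2(s,s')q(\bar\Psi(s')).$$
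The last two terms cancel when summed against $\ell$. ∎

## Appendix C. Proof of Theorem 2 (Limit laws)

We first compute the Laplace transform of $G_n/a_n$ by cutting the trajectory into blocks. We then identify the kernel of the limit and pass to the parameter.

Call a sequence of integers $n\to\infty$ *admissible* if we are in case (a) or (b), or if $\alpha^{-1}\log n$ converges modulo $d$. Every sequence has an admissible subsequence, and all limits below are taken along an admissible sequence.

Fix $\Theta\succeq0$ and let $f(z)=z^T\Theta z/a_n$. By Lemma 8, the limit
$$\beta_s(\Theta)=\lim n\,\mathbb E_s[1-e^{-f(\Psi_1)}]$$
exists. In cases (a) and (b), it is a fixed positive multiple of $h(s)\Lambda_0(\Theta)$. In case (c), $r^{-\alpha/2}\beta_s(r\Theta)$ is a continuous $2d$-periodic function of $\log r$. For $y\ge0$, the functions
$$\Delta_n(s,y)=n\,\mathbb E_s\big[(1-e^{-f(\Psi_1)})e^{-yf(\Psi_1)}\big]$$
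are uniformly bounded and converge pointwise to $\Delta(s,y)=\beta_s((y+1)\Theta)-\beta_s(y\Theta)$.

Let $Y_j=\sum_{l<j}\eta_{l,j}^2$, where the sum runs over the whole past. This sequence is stationary and $\mathcal F_j$-adapted. It is finite because $\mathbb E\sum_{l<j}\eta_{l,j}<\infty$. Define
$$\Lambda(\Theta)=\mathbb E\,\Delta(s_1,Y_1). \tag{9}$$
Since $z\mapsto e^{-|z|^2}$ is 1-Lipschitz on any Hilbert space, any two summable families of vectors satisfy
$$\big|e^{-\sum_jf(z_j)}-e^{-\sum_jf(z_j')}\big|\le Ca_n^{-1/2}\sum_j|z_j-z_j'|. \tag{10}$$

**Step 1: one block.** Let $b=\lfloor\sqrt n\rfloor$. As $a_n/n\to\infty$, we have $a_n^{-1/2}=o(b/n)$ and $b\,a_n^{-1/2}=o(1)$. We claim that, for every $s$,
$$\mathbb E_s\big[1-e^{-\operatorname{tr}(\Theta G_b)/a_n}\big]=\frac bn\big(\Lambda(\Theta)+o(1)\big).$$
Put $z_l=\Psi_l$ for $l\ge1$, $z_l=\eta_{l,1}\Psi_1$ for $l\le0$, and $F_j=\sum_{l\le j}f(z_l)$. Both $\sum_{l\le0}|z_l|$ and
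$$\sum_{l=1}^b|\Psi_l-\Psi_{l\to b}|=\sum_{l=1}^b\eta_{l,b+1}|\Psi_{b+1}|$$
have bounded expectation. By (10), the left side of the claim equals, up to $O(a_n^{-1/2})$,
$$\mathbb E_s[e^{-F_0}-e^{-F_b}]=\sum_{j=1}^b\mathbb E_s\big[(1-e^{-f(\Psi_j)})e^{-F_{j-1}}\big].$$

For $l<j$, we have $z_l-\eta_{l,j}\Psi_j=\sum_{k=\max(l,1)}^{j-1}\eta_{l,k}w_k$. These vectors are $\mathcal F_j$-measurable, and the sum of their norms has expectation $O(b)$. By (10), $|e^{-F_{j-1}}-e^{-Y_jf(\Psi_j)}|$ is therefore at most an $\mathcal F_j$-measurable variable of mean $o(1)$, uniformly in $j\le b$. Since $\mathbb E[1-e^{-f(\Psi_j)}|\mathcal F_j]\le C/n$, the last display equals
$$\frac1n\sum_{j=1}^b\mathbb E_s\Delta_n(s_j,Y_j)+o(b/n).$$
By stationarity and bounded convergence, $\mathbb E_s|\Delta_n-\Delta|(s_j,Y_j)\le\mu_0(s)^{-1}\mathbb E|\Delta_n-\Delta|(s_1,Y_1)\to0$. Birkhoff's theorem for the bounded sequence $\Delta(s_j,Y_j)$ now proves the claim.

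**Step 2: all blocks.** Let $n'$ be integers with $n'/n\to\varrho>0$. Cut $\{1,\dots,n'\}$ into $\lfloor n'/b\rfloor$ blocks of length $b$ and a remainder. In a block ending at $k$, replace $\Psi_{j\to n'}$ by $\Psi_{j\to k}$. In the remainder, replace it by $0$.

The expected sum of the norms of these changes is $O(n/b+b)=o(\sqrt{a_n})$, which is negligible by (10). Each block now depends only on its own transitions. Conditioning successively at the starts of the blocks, and using Step 1 uniformly over the finitely many states, we obtain
$$\mathbb E_s\,e^{-\operatorname{tr}(\Theta G_{n'})/a_n}\to e^{-\varrho\Lambda(\Theta)}.$$
Moreover, $0\le\Lambda(rI)\le\max_s\beta_s(rI)\to0$ as $r\to0$. By the continuity theorem for Laplace transforms, $G_{n'}/a_n$ converges in distribution to a positive semidefinite matrix $M_\varrho$. Write $M=M_1$.

In cases (a) and (b), (9) is a fixed positive multiple of
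$$\mathbb E\big[h(s_1)\big((Y_1+1)^{\alpha/2}-Y_1^{\alpha/2}\big)\big]\,\Lambda_0(\Theta),$$
which gives the announced laws.

**Step 3: the kernel.** Let $v\in\mathcal L$, and let $c=v^T\bar\Psi$ be the function in (4). Telescoping gives $v^T\Psi_{j\to n}=c(s_j)-\eta_{j,n+1}c(s_{n+1})$, so
$$G_nv=\sum_{j=1}^nc(s_j)\Psi_{j\to n}-c(s_{n+1})\sum_{j=1}^n\eta_{j,n+1}\Psi_{j\to n}.$$
By Lemma 5, the first sum is $n\bar Gv+o(n)$. The second is dominated by the stationary sequence $W\sum_{j=-\infty}^n\eta_{j,n+1}m_{j\to n}$. This sequence is almost surely finite, since $\sum_j\mathbb E(\eta_{j,n+1}m_{j\to n})^{1/2}<\infty$ by the Cauchy–Schwarz inequality. Thus
$$G_nv/n\to\bar Gv\quad\text{in probability, for all }v\in\mathcal L.$$
In particular, $\mathcal L\subseteq\ker M$. Equality is immediate if $\kappa=1$, because $\ell>0$.

Let $\kappa>1$ and $v\notin\mathcal L$. Take $\Theta=rvv^T$ and apply Lemma 7(c) with $x=\sqrt{a_n/r}$. For large $n$, we get $\mathbb P_s(1\le f(\Psi_1)\le C)\ge cr^{\alpha/2}/n$, with constants independent of $r$. Hence
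$$\Lambda(rvv^T)\ge cr^{\alpha/2}\,\mathbb Ee^{-CY_1}\to\infty\quad\text{as }r\to\infty.$$
It follows that $v^TM_\varrho v>0$ almost surely, for every $\varrho>0$.

Now $M$ has the law of a sum of $p+1$ independent copies of $M_{1/(p+1)}$. As long as the kernel of a partial sum contains a vector outside $\mathcal L$, the next copy almost surely removes that vector and lowers the dimension of the kernel. Hence $\ker M=\mathcal L$ almost surely.

**Step 4: the parameter.** Equation (2) says that, for all $u=(x,0)\in\mathcal U$,
$$u^TG_nv_{\theta_n}=x^TC_0^{-1}(\theta_n-\theta_0).$$
Complete a basis of $\mathcal U\cap\mathcal L$ into a basis of $\mathcal U$. Divide the equations for the first group of basis vectors by $n$, and the others by $a_n$. By Steps 2 and 3, the coefficients of this square linear system converge jointly in distribution to those of (5).

The limit system is almost surely nonsingular. Indeed, a solution $u\in\mathcal U$ of its homogeneous version satisfies $u^TMu=0$, so $u\in\mathcal L$. It then satisfies $u^T\bar Gu=0$, so $u=0$. The continuous mapping theorem concludes the proof. ∎

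## Appendix D. Proof of Theorem 3 (Necessary and sufficient conditions)

### D.1 Convergence in probability

Let $\kappa>1$, and suppose first that $\mathbb E|g_{1\to\infty}(\theta)|<\infty$. Put $G_n'=\sum_{j=1}^n\Psi_j\Psi_j^T$. By Birkhoff's theorem, $u^TG_n'v_\theta=O(n)$ for $u\in\mathcal U$. The variable $B_n=\sum_{j=1}^n|\Psi_j-\Psi_{j\to n}|$ has bounded mean, and
$$\|G_n'-G_n\|\le2B_n\sqrt{\operatorname{tr}G_n}+B_n^2,$$
which is $o(a_n)$ in probability. Hence $u^TMv_\theta=0$ for all $u\in\mathcal U$ and every limit $M$. The minimizers of the form $M$ are then the $\theta'$ with $v_{\theta'}-v_\theta\in\mathcal L$. This set does not depend on $M$, so all the limits $\theta[M]$ equal one constant.

Suppose now that $\mathbb E|g_{1\to\infty}(\theta)|=\infty$ for every $\theta$. Assume, for a contradiction, that $\theta[M]$ equals a constant $\theta$ for some admissible sequence. Let $v=v_\theta$, and choose $u\in\mathcal U$ with $\mathbb E|u^T\Psi_1\,v^T\Psi_1|=\infty$. As $\Psi_1$ is integrable, $\min(|u^T\Psi_1|,|v^T\Psi_1|)$ is unbounded.

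Let $\Theta_0=uu^T+vv^T$ and $\Theta_\pm=(u\pm v)(u\pm v)^T$. Write $X=u^T\Psi_1/\sqrt{a_n}$ and $Z=v^T\Psi_1/\sqrt{a_n}$, and define
$$\begin{aligned}J_s(r)&=\beta_s(r\Theta_0)-\tfrac12\beta_s(r\Theta_+)-\tfrac12\beta_s(r\Theta_-)\\&=\lim n\,\mathbb E_s\big[e^{-r(X^2+Z^2)}(\cosh(2rXZ)-1)\big].\end{aligned}$$
Lemma 7(a) with $x=\sqrt{a_n}$ shows that $J_s(r)>0$ for all $r>0$. Moreover, $r^{-\alpha/2}J_s(r)$ is continuous and $2d$-periodic in $\log r$; in the non-arithmetic case it is constant and any $d$ will do. Let $\bar J_s>0$ be its average over a period.

By (5), $u^TMv=0$ almost surely, so $\Lambda(r\Theta_\pm)=\Lambda(r\Theta_0)$. By (9), this gives
$$\mathbb E\big[J_{s_1}(r(Y_1+1))-J_{s_1}(rY_1)\big]=0\quad\text{for all }r>0.$$
The integrand is bounded on compact sets of $r$, because $0\le\beta_s((y+1)\Theta)-\beta_s(y\Theta)\le\beta_s(\Theta)$. Multiplying by $r^{-\alpha/2}$ and averaging over a period of $\log r$, we obtain
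$$\mathbb E\big[\bar J_{s_1}\big((Y_1+1)^{\alpha/2}-Y_1^{\alpha/2}\big)\big]=0,$$
which is impossible. Thus no limit law is a point mass.

Finally, suppose that a subsequence, which we may take admissible, converges in probability to some $\theta_\infty$. Fix $k$. The first $k-1$ terms of $G_n$ stay almost surely bounded. Given $\mathcal F_k$, the sum of the others has the law of $G_{n-k+1}$ under $\mathbb P_{s_k}$. By Steps 2 to 4 of Appendix C, $\theta_\infty$ has the law of $\theta[M]$ conditionally on any event of $\mathcal F_k$ of positive probability. It is thus independent of every $\mathcal F_k$, hence of itself. So it is constant, which we have just excluded. This proves (a).

### D.2 Almost sure convergence: sufficiency

Let $\theta^*$ be as in (b), and put $\bar g=\mathbb Eg_{1\to\infty}(\theta^*)$. If $u=(x,0)\in\mathcal L$, then $u^T\Psi_1=u^T\bar\Psi(s_1)$. Since $\theta^*=\theta[M]$, (5) gives $x^T\bar g=u^T\bar Gv_{\theta^*}=0$.

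Let $x_n=\theta_n-\theta^*$. By (2) and Lemma 5, almost surely,
$$(C_0^{-1}+\tilde A_n)x_n=n(\bar g+o(1)).$$
Write $\psi=\psi_{1\to\infty}$ and $A^{(N)}=\mathbb E[\psi\psi^T\min(1,N/|\psi|^2)]$ for integers $N\ge1$. This matrix is positive definite, because $\bar G$ is positive definite on $\mathcal U$. Applying Lemma 5 to the truncated summands gives $\tilde A_n/n\succeq A^{(N)}-o(1)I$ almost surely.

Hence $(x_n)$ is bounded, and each of its cluster points $x$ satisfies $x^TA^{(N)}x\le x^T\bar g$ for all $N$. By monotone convergence,
$$\mathbb E(x^T\psi)^2\le x^T\bar g<\infty.$$
Lemma 7(c) gives $(x,0)\in\mathcal L$. Then $x^T\bar g=0$, and therefore $x=0$.

### D.3 Almost sure convergence: necessity

Let $y_t=\sum_{j=1}^t\eta_{j,t}^2$, which is the scalar trace of BRM($\lambda$), and let $\Gamma_n=\sum_{j=1}^nm_{j\to n}^2$. The sequence $\Gamma_n$ is nondecreasing and $\Gamma_n\ge n$. With $L$ as in Lemma 6, call $t$ a *peak* if
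$$\Gamma_{t-1}\le(L^4+2L^2+2)\,y_t.$$
This event belongs to $\mathcal F_t$.

We will use Lévy's conditional Borel–Cantelli lemma. For a filtration $(\mathcal G_i)$ and events $E_i\in\mathcal G_{i+1}$, it states that infinitely many $E_i$ occur almost surely on $\{\sum_i\mathbb P(E_i|\mathcal G_i)=\infty\}$.

**Lemma 9.** *Almost surely, there are infinitely many peaks.*

*Proof.* Let $\sigma_1=1$ and $\sigma_{i+1}=\inf\{k>\sigma_i:\eta_{\sigma_i,k}<1/L\}$. Markov's inequality gives $\mathbb P(\sigma_{i+1}-\sigma_i>k|\mathcal F_{\sigma_i})\le L(\lambda\gamma)^k$, so $\mathbb E\sigma_i\le Ci$.

For $i\ge2$, put $x_i=\Gamma_{\sigma_i-1}^{1/2}$, and let $E_i$ be the event that the trajectory started at $\sigma_i$ belongs to $\mathcal C_{x_i}$. On $E_i$, the level $x_i$ is reached before $\sigma_{i+1}$, so $E_i\in\mathcal F_{\sigma_{i+1}}$. By Lemma 6, $\mathbb P(E_i|\mathcal F_{\sigma_i})\ge cx_i^{-\alpha}$.

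We next show that $\sum_ix_i^{-\alpha}=\infty$ almost surely. Lemma 8 and Steps 1 and 2 of Appendix C hold for any function $w$ on $\Xi$. Taking $w\equiv1$ shows that $\Gamma_n/a_n$ is tight. Since $\Gamma_n$ is monotone and $\sigma_i/i$ is tight, $x_i^2/a_i$ is tight too.

Given $\epsilon>0$, choose $N$ such that $\mathbb P(x_i^2\le Na_i)\ge1-\epsilon$ for all $i\ge2$. Suppose that $\sum_ia_i^{-\alpha/2}\mathbf 1\{x_i^2\le Na_i\}$ is bounded on an event $B$ with $\mathbb P(B)>\epsilon$. Its expectation on $B$ is then finite, yet it is at least
$$(\mathbb P(B)-\epsilon)\sum_ia_i^{-\alpha/2}=\infty,$$
because $a_i^{-\alpha/2}$ equals $1/i$ or $1/(i\log i)$. So $\sum_ix_i^{-\alpha}=\infty$ with probability at least $1-\epsilon$, for every $\epsilon$. By Lévy's lemma, infinitely many $E_i$ occur.

On $E_i$, write $\sigma=\sigma_i$ and $x=x_i$, and let $t$ be the first time at which $\eta_{\sigma,t}\ge x$. For $\sigma\le j<t$, we have $m_{j\to t-1}\le Lx/\eta_{\sigma,j}$. For $j<\sigma$, we have $m_{j\to t-1}\le m_{j\to\sigma-1}+\eta_{j,\sigma}Lx$. Therefore
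$$\Gamma_{t-1}\le L^4x^2+2x^2+2L^2x^2y_\sigma.$$
Since $y_t\ge x^2y_\sigma\ge x^2$, the time $t$ is a peak. ∎

Fix a state $s$ and a finite path $\omega$ from $s$. Apply Lévy's lemma to successive peaks in state $s$, spaced by at least the length of $\omega$. Almost surely, if there are infinitely many such peaks, then infinitely many are followed by $\omega$. There are countably many paths, so almost every trajectory has a state $s$ such that *every* finite path from $s$ follows infinitely many peaks.

Fix such a trajectory, and suppose that $\theta_n\to\theta$ along it. Let $t$ be a peak followed by $\omega$, and let $n$ be the time of the last transition of $\omega$. For $j\le t$, we have $\Psi_{j\to n}=\eta_{j,t}\Psi_\omega+\Psi_{j\to t-1}$. The terms $j>t$ contribute at most a constant $C_\omega$ to $G_n$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\|G_n-y_t\Psi_\omega\Psi_\omega^T\|&\le2W|\Psi_\omega|\sqrt{y_t\Gamma_{t-1}}+W^2\Gamma_{t-1}+C_\omega\\&\le C(1+|\Psi_\omega|)\,y_t+C_\omega,\end{aligned}$$
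where $C$ does not depend on $\omega$.

The first $p$ coordinates of $G_nv_{\theta_n}$ equal $C_0^{-1}(\theta_n-\theta_0)$ and stay bounded, while $y_t\to\infty$ along peaks. Dividing by $y_t$ and passing to the limit, we get, for every path $\omega$ from $s$,
$$|\psi_\omega|\,|v_\theta^T\Psi_\omega|\le C(1+|\Psi_\omega|).$$
Here $\psi_\omega$ denotes the first $p$ coordinates of $\Psi_\omega$, and $C$ may depend on $\theta$ but not on $\omega$.

Prefixing a fixed positive path $\omega_0$ changes $\Psi_\omega$ into $\Psi_{\omega_0}+\eta_{\omega_0}\Psi_\omega$. The inequality therefore extends, with a larger constant, to paths from any state. It follows that
$$\mathbb E\sup_n|g_{1\to n}(\theta)|\le C(1+W\,\mathbb Em_{1\to\infty})<\infty.$$

Suppose now that $(\theta_n)$ converges with positive probability. Almost every limit $\theta$ satisfies the last bound. By part (a), or by Theorem 2(a) if $\kappa=1$, $\theta_n$ then converges in probability to a constant $\theta^*$. The pathwise limit equals $\theta^*$ almost surely on the event of convergence, so the bound holds at $\theta^*$. This is the condition in (b). ∎

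## Appendix E. Proof of Corollary 4

Convergence for $\kappa<1$ follows from Theorem 1.

Let $\kappa\ge1$ and $\lambda<1$, and choose $x$ such that $V=\Phi x$ is positive. Since $\gamma\rho=\eta/\lambda$,
$$x^T\psi_{1\to n}=V(s_1)-\frac{1-\lambda}\lambda\sum_{k=2}^n\eta_{1,k}V(s_k)-\frac1\lambda\eta_{1,n+1}V(s_{n+1}). \tag{11}$$
Hence $m_{1\to n}\le C(1+|\psi_{1\to n}|)$, and for all $n\le\infty$,
$$(v_\theta^T\Psi_{1\to n})^2\le C\big(m_{1\to\infty}+|g_{1\to n}(\theta)|\big). \tag{12}$$

If $g_{1\to\infty}(\theta)$ is integrable, then $v_\theta\in\mathcal L$ by (12) and Lemma 7(c). Conversely, if $v_\theta\in\mathcal L$, then $v_\theta^T\Psi_1$ is bounded and $g_{1\to\infty}(\theta)$ is integrable. Part (b) now follows from (4), Theorem 2(a) and Theorem 3(a).

If $\sup_n|g_{1\to n}(\theta)|$ is integrable, then so is $\sup_n\eta_{1,n}^2\delta_\theta(\xi_n)^2$, by (12) and the identity $\eta_{1,n}\delta_\theta(\xi_n)=v_\theta^T(\Psi_{1\to n}-\Psi_{1\to n-1})$. Lemma 7(b) gives $\delta_\theta=0$ on $\Xi$. Conversely, if $\delta_\theta=0$ on $\Xi$, then $Mv_\theta=\bar Gv_\theta=0$, so $\theta[M]=\theta$, and $g_{1\to n}(\theta)=0$. Theorem 3(b) gives (a).

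Finally, let $\lambda=1$. Every $(x,0)\in\mathcal U$ satisfies (4) with $c=\Phi x$, so $\mathcal U\subseteq\mathcal L$. By Theorems 1 and 2, $\theta_n$ converges in probability to the minimizer $\theta^*$ of $v_\theta^T\bar Gv_\theta=\|V^\pi-\Phi\theta\|^2_{\mu_0}$.

Suppose in addition that $\kappa\ge1$. We have $\psi_{1\to n}=\phi(s_1)-\eta_{1,n+1}\phi(s_{n+1})$, and no $\phi(s)$ is zero. Thus $\sup_n|g_{1\to n}(\theta^*)|$ is integrable if and only if
$$Z=\sup_n\eta_{1,n+1}|v_{\theta^*}^T\Psi_{1\to n}|$$
is. If $\delta_{\theta^*}$ vanishes wherever $\rho>0$, then $Z=0$. Conversely,
$$\eta_{1,n}^2\,\eta(\xi_n)\,|\delta_{\theta^*}(\xi_n)|\le(1+\eta_{\max})Z.$$
By Lemma 7(b), the integrability of $Z$ forces $\eta\,\delta_{\theta^*}=0$ on $\Xi$. Theorem 3(b) gives (c). ∎
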